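# Total Carryover in Monotone Switchback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a randomized switchback experiment, the assignment of one interval affects all later outcomes. We ask how large this total carryover can be in the monotone Markov model of Blanchet et al. (2026), if each policy, run alone, forgets its initial state within $k$ intervals. Existing perturbation bounds are exponential in $k$, because random switching between two fast policies can create a memory of $2^k$ intervals. We show that the worst case is of exact order $k\sqrt{\log k}$. The upper bound holds for every horizon and initial law, and an explicit continuous-time system attains it. The total order of the states is essential, since three-dimensional monotone systems can have exponential carryover. It follows that a gradual rollout has no sharp tipping point unless one of the two policies is slow. It also follows that, over $N$ fair coin flips, the expected difference in means can fall below zero by at most $\mathcal O(k\sqrt{\log k}/N)$. Under deterministic alternation it can be almost the negative of the true effect.

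## 1 INTRODUCTION

Blanchet et al. (2026) study switchback experiments on a stochastically monotone Markov process with a real-valued state. They show that the difference-in-means (DM) estimator underestimates the average treatment effect (ATE), because part of the response arrives after the policy has changed. They control this leakage through the Poisson equation of each policy separately, and suggest correcting for it.

Their analysis alternates between the policies, whereas the industrial pipeline they describe flips a coin in every interval. In that pipeline the natural measure of leakage is the *total carryover*: the summed effect of one assignment on all later outcomes, while switching continues.

**The Question.** *How large can the total carryover be if each policy, run alone, mixes in $k$ intervals?* One might expect order $k$. However, the experiment follows a random mixture of the policies, and this mixture can be bistable even when neither policy is. One assignment may then decide the outcome for exponentially many intervals.

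**Main Contributions.** We answer the question up to constant factors, with rewards scaled to $[0,1]$.

- **Upper Bound.** Total carryover is $\mathcal O(k\sqrt{\log k})$, however slowly the experiment itself mixes (Theorem 1).
- **Sharpness.** A system satisfying all the assumptions of Blanchet et al. attains this order, so no linear bound holds (Theorem 2).
- **Rollouts and Debiasing.** The same rate bounds the slope of the mean outcome in the treatment probability, which is the target of first-order debiasing (Corollary 1).
- **Sign of the Estimate.** We determine, within a factor $\sqrt{\log k}$, how far DM can underestimate past zero (Theorem 3). Our upper bounds fail for partially ordered states (Proposition 1).

**Related Work.** Three lines of work are relevant: (i) carryover in experiments, (ii) sensitivity of Markov chains, and (iii) monotone chains.

Analyses of switchbacks usually assume that the *switched* system forgets. They impose a finite carryover horizon (Bojinov et al., 2023; Hu, 2026), contraction at every transition (Hu and Wager, 2022), or mixing of the randomized policy (Farias et al., 2022). Each assumption gives a linear bound at once, and none follows at the same time scale from mixing of the two pure policies. Total carryover is the temporal case of the average indirect effect of Hu, Li and Wager (2022), who relate it to a derivative in the treatment probability. Johari et al. (2024) study DM tests in a monotone inventory model, and Pankratev (2026) examines sign errors under carryover by simulation.

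Classical sensitivity bounds depend either on the mixing time of the chain being perturbed (Mitrophanov, 2005) or on its number of states (Hellman and Cover, 1970; O'Cinneide, 1993). Here the first can be exponential in $k$ and the second can be infinite. To our knowledge, no subexponential bound in terms of $k$ alone was known.

For monotone chains, Glynn and Infanger (2022) prove monotonicity of the solution to Poisson's equation. Our proof uses the dual chain of Siegmund (1976) and the discrete Tanaka formula. The new ingredient is a bound on the path length of the dual chain (Lemma 2).

## 2 RANDOMIZED SWITCHBACK EXPERIMENTS

Section 2.1 recalls the model. Section 2.2 defines the design and the total carryover.

### 2.1 The Monotone Model

**Two Policies.** Control ($\kappa=0$) and treatment ($\kappa=1$) are time-homogeneous Feller processes on a Borel set $\mathcal X\subseteq\mathbb R$, with kernels $P_\kappa(x,\cdot\,;t)$ and reward rates $r_\kappa$. A *system* is such a pair satisfying the four assumptions of Blanchet et al. Below, $\preceq$ denotes stochastic order.

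**Assumption 1** (Monotonicity). *If $x\le y$, then $P_\kappa(x,\cdot\,;t)\preceq P_\kappa(y,\cdot\,;t)$.*

**Assumption 2** (Dominance). *$P_0(x,\cdot\,;t)\preceq P_1(x,\cdot\,;t)$ for all $x$ and $t$.*

**Assumption 3** (Mixing of each policy). *$P_\kappa(x,\cdot\,;t)$ converges to a law $\pi_\kappa$ in total variation, exponentially fast and uniformly in $x$.*

**Assumption 4** (Rewards). *The rates $r_\kappa$ are nondecreasing, and $0\le r_0\le r_1\le1$.*

The ATE is $\tau=\pi_1r_1-\pi_0r_0\ge0$.

**Intervals.** Time is divided into intervals of length $l$, and $P_\kappa$ now denotes the kernel of one interval. The outcome $Y_i$ is the average reward in interval $i$, possibly after a washout. Its mean $f_\kappa(x)$, given policy $\kappa$ and starting state $x$, is nondecreasing in $x$ and $\kappa$. Our examples use $l=1$ and no washout.

**Definition 1** (Mixing time). *A system has mixing time at most $k$ if*
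$$P_\kappa^kh(y)-P_\kappa^kh(x)\le 1/8$$
*for both $\kappa$, all $x,y$, and all nondecreasing $h:\mathcal X\to[0,1]$.*

If the distance in Assumption 3 is at most $C_0e^{-\lambda_{\min}t}$, one may take $k=\lceil\log(16C_0)/(\lambda_{\min}l)\rceil$.

### 2.2 Design and Total Carryover

The assignments $W_1,\dots,W_N$ are independent Bernoulli($p$) variables, with $N\ge2$. The initial law $\mu$ is arbitrary. Put $P=pP_1+(1-p)P_0$ and $f=pf_1+(1-p)f_0$.

**Definition 2** (Total carryover).
$$
\Gamma_N=\frac1N\sum_{1\le s<i\le N}\big(\mathbb E[Y_i\mid W_s=1]-\mathbb E[Y_i\mid W_s=0]\big)
=\frac1N\sum_{t+j\le N-2}\mu P^t(P_1-P_0)P^jf. \tag{1}
$$

Every term is nonnegative. Since $P^j\ge p^jP_1^j$, the kernel $P$ is uniformly ergodic. Let $\pi$ be its invariant law and $g=\sum_{j\ge0}(P^jf-\pi f)$. Then
$$\Gamma:=\lim_{N\to\infty}\Gamma_N=\pi(P_1-P_0)g. \tag{2}$$

**Remark 1.** *The mixture can be very slow. On $\{1,\dots,2k\}$, let a treated interval move up by one in the lower half and jump to the top from the upper half. Let control be the mirror image. Each policy mixes in $k+1$ intervals. Passing from one end to the other takes $k$ equal assignments in a row, so with fair coins the memory is of order $2^k$.*

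## 3 BOUNDING THE TOTAL CARRYOVER

Section 3.1 reduces the problem to the path length of a martingale. Section 3.2 states the bound and a first consequence. Throughout this section $p\in[p_*,1-p_*]$ for some $p_*>0$, and constants $C$ depend only on $p_*$.

### 3.1 A Dual Martingale

Let $U$ be uniform on $(0,1)$, and let $W$ be an independent Bernoulli($p$) variable.

**Definition 3** (Absorbing pair). *A $k$-absorbing pair consists of maps $T_0\le T_1$ from $[0,1]\times(0,1)$ to $[0,1]$, nondecreasing in the first argument and nonincreasing in the second, such that:*

*(a) $\mathbb E\,T_W(m,U)=m$ for every $m$;*

*(b) from any start, $k$ independent iterations of either $T_\kappa(\cdot,U)$ end in $\{0,1\}$ with probability at least $7/8$;*

*(c) $a(m):=\mathbb E(T_W(m,U)-m)_+>0$ for $0<m<1$.*

Iterating $T_W(\cdot,U)$ independently gives a martingale $(M_j)$. Its expected path length is $2\sum_j\mathbb E\,a(M_j)$.

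**Lemma 1.** *For every system with mixing time at most $k$, and all $\mu$ and $N$, there is a $k$-absorbing pair with*
$$\Gamma_N\le\frac{e}{p(1-p)}\,\sup_{M_0}\sum_{j\ge0}\mathbb E\,a(M_j).$$

The martingale may take exponentially long to be absorbed. The next lemma shows that its path is nevertheless short.

**Lemma 2.** *For every $k$-absorbing pair and every $M_0$,*
$$\sum_{j\ge0}\mathbb E\,a(M_j)\le Ck\sqrt{\log(2k)}.$$

### 3.2 The Upper Bound

Combining the two lemmas gives the main result.

**Theorem 1.** *If a system has mixing time at most $k$, then for every initial law and every $N$,*
$$0\le\Gamma_N\le Ck\sqrt{\log(2k)}.$$

**Remark 2.** *The proof uses only the one-interval kernels, so it also covers monotone models in discrete time.*

Let $\theta_N(p)=N^{-1}\sum_i\mathbb E_pY_i$ be the mean outcome of a rollout that treats each interval with probability $p$. Let $\Delta_N=N^{-1}\sum_{t<N}\mu P^t(f_1-f_0)\in[0,1]$ be the direct effect.

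**Corollary 1.** *Under the conditions of Theorem 1,*
$$0\le\theta_N'(p)=\Delta_N+\Gamma_N\le Ck\sqrt{\log(2k)}.$$
*The steady-state response $\lim_N\theta_N$ is Lipschitz on $[p_*,1-p_*]$ with the same constant.*

**Remark 3.** *A sharp tipping point at an intermediate rollout level therefore forces slow relaxation under full treatment or under full control.*

## 4 AN EXTREMAL SYSTEM

We now show that the factor $\sqrt{\log k}$ is necessary.

**State Space.** For a large integer $n$, set
$$\lambda=n^{-2},\qquad L=n^3,\qquad s=5n^2,\qquad \varepsilon=e^{-2n^2}.$$
Take an integer $m\ge1/\varepsilon$, and put $w_j=j(1+s+L)$, $B=w_m$ and $b=128mn^2$. The state space is $[0,B+b]$. Each block $[w_j,w_{j+1})$ consists, from left to right, of a *well* of length $1$, a *gate* of length $s$ and a *ramp* of length $L$.

**Treatment.** The state moves up, at speed $1$ below $B$ and at speed $b$ above $B$, and stops at the top. From any point of a ramp it jumps to the upper end of that ramp at rate $\lambda$.

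**Control.** The state moves down, at speed $s$ in gates and at speed $1$ elsewhere, and stops at $0$. It is *reset* to $0$ at rate $\varepsilon$ from $[0,B]$, and at a rate $\gamma\in[0,\varepsilon]$ from above $B$.

**Reward.** Both policies earn $\mathbf 1\{x>B\}$. The rate $\gamma$ is chosen so that the long-run reward under fair coins is $1/2$.

**Theorem 2.** *There is $c>0$ such that, for every $k\ge1$, some system with mixing time at most $k$ and $\tau=1$ satisfies*
$$\Gamma\ge ck\sqrt{\log(2k)}\qquad\text{at }p=1/2.$$

**Remark 4.** *Treatment crosses a block in time of order $n^2$, and control crosses all blocks with one reset. Hence $k\asymp mn^2$. Under coin flips, the main way of losing ground is to walk down a whole ramp, and each ramp contributes order $n^3$ to $\Gamma$. Resets must be rarer than such descents, which limits $n^2$ to order $\log k$.*

**Remark 5.** *First-order corrections such as Differences-in-Q's (Farias et al., 2022) target the limit of $\Delta_N+\Gamma_N$. By Theorem 2, they can overstate the ATE by a factor of order $k\sqrt{\log k}$. Debiasing thus need not preserve the conservativeness of DM.*

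## 5 APPLICATION: THE SIGN OF THE ESTIMATE

Underestimation is only reassuring if it stops near zero. Let $\hat\tau$ be the mean treated outcome minus the mean control outcome, with an empty mean read as $0$.

**A Lagged Walk.** On $[0,m]$, take the reward $x/m$. Treatment moves the state up deterministically, crossing each unit cell in one interval and stopping at $m$. It spends all but a fraction $\eta$ of each crossing within $\eta$ of the cell's lower end. Control is the mirror image. This system has $\tau=1$ and mixing time at most $m$. From an integer start, the states $Z_i$ at the ends of intervals satisfy
$$Z_i=\min\{m,\max\{0,Z_{i-1}+2W_i-1\}\},\qquad |Y_i-Z_{i-1}/m|\le2\eta. \tag{3}$$

Take $m=1$, start from $\pi_0$, and alternate as Blanchet et al. do. Then $\hat\tau\le-\tau+4\eta$ for every number of switches. Coin flips prevent such a reversal.

**Theorem 3.** *Let $p=1/2$. Let $\mathcal R(k,N)$ be the supremum of $-\mathbb E\hat\tau$ over systems with mixing time at most $k$ and initial laws $\pi_0\preceq\mu\preceq\pi_1$. Each of these satisfies $\mathbb E\hat\tau\le\tau$, and for absolute constants $c,C>0$,*
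$$c\,\frac{\min\{k,\sqrt N\}}N\le \mathcal R(k,N)\le C\,\frac{\min\{k\sqrt{\log(2k)},\sqrt N\}}N.$$

**Remark 6.** *The negative bias comes from the correlation between the treated fraction and the outcome level, as in dynamic panels (Nickell, 1981). It is negligible on the scale $N^{-1/2}$ once $N\gg k^2\log k$, even if the experiment is far from its own equilibrium.*

**Proposition 1.** *For large $N$, there is a discrete-time system on a finite subset of $\mathbb Z^3$ that satisfies Assumptions 1–4 for the coordinatewise order and has mixing time $\mathcal O(\log N)$. At $p=1/2$ and for a suitable initial law, it has $\Gamma_N\ge c\sqrt N$ and $\mathbb E\hat\tau\le-c/\sqrt N$.*

## 6 CONCLUSION

In a monotone system on the line, the mixing times of the two pure policies control total carryover, at the exact worst-case rate $k\sqrt{\log k}$. This holds although randomization can slow the system exponentially. Two questions remain. We do not know whether the logarithm is needed in Theorem 3. Also, our upper bounds are in units of the reward range, and bounds relative to a small ATE would be useful.

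---

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

**Restarts.** Let $\tilde P_\kappa(x,\cdot)=(1-1/N)P_\kappa(x,\cdot)+\mu/N$. These kernels are monotone and ordered, and they satisfy Definition 1. Their mixture $\tilde P$ has invariant law $\tilde\pi=N^{-1}\sum_t(1-1/N)^t\mu P^t$. Since $P_1-P_0$ annihilates constants,
$$\sum_j\tilde\pi(\tilde P_1-\tilde P_0)\tilde P^jf=\frac1N\sum_{t,j}\Big(1-\frac1N\Big)^{t+j+1}\mu P^t(P_1-P_0)P^jf\ \ge\ \frac{\Gamma_N}e. \tag{4}$$
As $f=\int_0^1\mathbf 1\{f>u\}\,du$, it suffices to bound the left side for $f=\mathbf 1_A$, where $A$ is an upper set.

**The maps.** With $V$ uniform on $(0,1)$, put
$$h_m(x)=\mathbb P\big(\tilde\pi(x,\infty)+V\tilde\pi\{x\}\le m\big),\qquad T_\kappa(m,u)=\tilde\pi\{\tilde P_\kappa h_m>u\}.$$
The function $h_m(x)$ is nondecreasing in $x$ and $m$. The randomized probability integral transform gives $\tilde\pi h_m=m$. Hence the maps $T_\kappa$ have the required monotonicity, and $\mathbb E\,T_\kappa(m,U)=\tilde\pi\tilde P_\kappa h_m$ gives (a).

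The range of $\tilde P_\kappa h_m$ lies in an interval of length $1-1/N$. So $T_\kappa(m,U)\in\{0,1\}$ with probability at least $1/N$. Together with (a), this gives (c).

**Duality.** If an upper set has $\tilde\pi$-mass $m$, then $h_m=1$ on it, so $h_m$ is its indicator almost everywhere. Applying this to $\{\tilde P_\kappa h_m>U\}$ gives
$$\mathbb E\,h_{T_\kappa(m,U)}=\tilde P_\kappa h_m\qquad\tilde\pi\text{-a.e.} \tag{5}$$
This identity can be iterated, because $\tilde\pi\tilde P_\kappa\ll\tilde\pi$.

For (b), let $M$ be the result of $k$ iterations of $T_\kappa$ from $m$. It is the mass of an upper set, so $h_M$ is an indicator almost everywhere. For independent $\xi_1,\dots,\xi_r\sim\tilde\pi$, identity (5) and Definition 1 give
$$\mathbb E[1-M^r-(1-M)^r]=\mathbb E\big[h_M(\max_i\xi_i)-h_M(\min_i\xi_i)\big]\le1/8.$$
Letting $r\to\infty$ proves (b).

Finally, start the martingale at $M_0=\tilde\pi(A)$. By (5), the $j$-th term on the left of (4) is $\mathbb E[T_1(M_j,U)-T_0(M_j,U)]$. By (a),
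$$\mathbb E[T_1(m,U)-T_0(m,U)]=\frac{\mathbb E[T_1(m,U)-m]}{1-p}\le\frac{a(m)}{p(1-p)}.\qquad\square$$

### A.2 Proof of Lemma 2

Write $T(m)=T_W(m,U)$. On $(0,1)$, define the measures $G=\sum_j\mathbb P(M_j\in\cdot)$ and $\nu(dm)=a(m)G(dm)$. Put $D=1+\log k$. We prove that
$$\nu[b,2b]\le Cbk\sqrt D\qquad(0<b\le1/4). \tag{6}$$
Reflecting $[0,1]$ and exchanging the policies gives the same bound for $[1-2b,1-b]$. Since $a(0)=a(1)=0$, summing over dyadic $b$ proves the lemma.

The function $a$ is $1$-Lipschitz, because $T(m')-T(m)$ is nonnegative with mean $m'-m$ when $m<m'$.

**Step 1: Local estimates.** Define
$$\chi(m,y)=\mathbb E(T(m)-y)_+-(m-y)_+=\begin{cases}\mathbb E(T(m)-y)_+,&m\le y,\\ \mathbb E(y-T(m))_+,&m\ge y.\end{cases}$$
Then $\chi(m,y)\ge(a(m)-|y-m|)_+$. Telescoping along the martingale and using $(M_j-y)_+\le(1-y)M_j$, we get
$$\int\chi(m,y)\,G(dm)\le(1-y)M_0-(M_0-y)_+\le y. \tag{7}$$

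Let $I\subseteq[b,2b]$ be an interval of length $\ell>0$. For $m\in I$,
$$\int_I\chi(m,y)\,dy\ge a(m)\min\{a(m),\ell\}/4.$$
Integrating (7) over $y\in I$ therefore gives $\int_Ia\min\{a,\ell\}\,dG\le8b\ell$. Split according to whether $a\ge\ell$, and apply Cauchy–Schwarz where $a<\ell$. This yields
$$\nu(I)\le8b+\sqrt{8b\ell\,G(I)},\qquad\text{and}\qquad\nu(I)\le8b\ \text{ if }a\ge\ell\text{ on }I. \tag{8}$$
By (7), the second bound also holds for a single point.

Let $u$ and $v$ be the first and last points of $[b,2b]$ where $a\le p_*b/(4k)$. The rest of $[b,2b]$ is covered by $Ck$ intervals to which the second bound applies, so it has mass at most $Cbk$. This proves (6) if there are no such points or if $u=v$. Assume from now on that $u<v$.

**Step 2: Two crossing paths.** The $T_1$-chain started at $u$ is a submartingale. Stop it when it reaches $[v,1]$ or at time $k$. Each step overshoots $v$ by at most $a(v)/p\le b/(4k)$ in expectation. By (b),
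$$b\le u\le2b\,\mathbb P(\text{it reaches }[v,1]\text{ by time }k)+b/4+2b/8.$$
This probability is thus at least $1/4$. The $T_0$-chain started at $v\le1/2$ is a supermartingale. It is at $0$ at time $k$ with probability at least $1-1/8-1/2=3/8$.

Using independent uniforms, define for $0\le t<k$
$$x_{t+1}=v\wedge\big(x_t\vee T_1(x_t,U_t)\big),\qquad x'_{t+1}=u\vee\big(x'_t\wedge T_0(x'_t,U'_t)\big),$$
with $x_0=u$ and $x'_0=v$. By monotonicity, $x_k=v$ and $x'_k=u$ with probability at least $3/32$.

Give each upward step the weight $q=pU_t$, and each downward step the weight $q=(1-p)(1-U'_t)$. Each weight has density at most $1/p_*$. Hence the following sum over all $2k$ steps has mean at most $8k/p_*$, and by Markov's inequality
$$\sum q^{-1/2}\big(1+\sqrt D\,\mathbf 1\{q<1/D\}\big)\le128k/p_* \tag{9}$$
fails with probability at most $1/16$. Since $1/16<3/32$, we can fix a realization in which both paths cross $[u,v]$ and (9) holds. In particular, the smallest weight satisfies $q_{\min}\ge(Ck)^{-2}$.

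Consider a step from $x$ to $z$ with weight $q$. From any $m$ between $x$ and $z$, the random map $T$ reaches or passes $z$ with probability at least $q$. This follows from monotonicity in both arguments. Thus
$$\chi(m,y)\ge q|z-y|\ \text{ for }y\text{ between }m\text{ and }z,\qquad a(m)\ge q|z-m|. \tag{10}$$
It follows that $|z-x|\le a(x)/q$ and $a(z)\le2a(x)/q$. So
$$R:=\log\frac{2a(x)}{q\,a(z)}\ge0.$$
The two paths form a closed loop, so the terms $\log a$ cancel when we sum. By (9),
$$\sum R=\sum\log(2/q)\le2\sum q^{-1/2}\le Ck. \tag{11}$$

**Step 3: A covering.** For a step from $x$ to $z\ne x$, call the closed half nearer to $x$ its *start*. Call the points of the step within $a(z)/q_{\min}$ of $z$ its *end*. We claim that the starts and ends cover $[u,v]$.

Any $y\in[u,v]$ lies in an upward step $x\to z$ and in a downward step $x'\to z'$. Suppose it is in neither start, so that $z-y<y-x$ and $y-z'<x'-y$. If $z-y\le y-z'$, then $z\in[z',x']$. Applying (10) to the downward step gives
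$$a(z)\ge q_{\min}(z-z')\ge q_{\min}(z-y).$$
So $y$ is in the end of the upward step. If $z-y>y-z'$, the symmetric argument puts $y$ in the end of the downward step.

**Step 4: Counting scales.** Divide a step $x\to z$ into shells $I=\{\ell\le|z-y|\le2\ell\}$, where $\ell=2^{-i}|z-x|$ and $i\ge1$. Apply (7) and (10) at the point of $I$ nearest to $z$. This gives $G(I)\le2b/(q\ell)$, and then (8) gives
$$\nu(I)\le12b\,q^{-1/2}.$$

The start is one shell. The points of the step within $a(z)/2$ of $z$ have mass at most $8b$, by (8) and the Lipschitz property. The remaining points of the end have distances from $z$ between $a(z)/2$ and $\min\{|z-x|,a(z)/q_{\min}\}$. The ratio of these limits is at most $\min\{e^R,2/q_{\min}\}$, so these points meet at most $C(1+\min\{R,D\})$ shells. Therefore
$$
\begin{aligned}
\nu[u,v]&\le Cb\sum q^{-1/2}\big(1+\min\{R,D\}\big)\\
&\le Cb\Big(\sum q^{-1/2}+\sqrt D\sum R+D\sum q^{-1/2}\mathbf 1\{q<1/D\}\Big).
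\end{aligned}
$$
By (9) and (11), this is at most $Cbk\sqrt D$, which proves (6). $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

Theorem 1 follows from Lemmas 1 and 2. For the corollary, apply the product rule to $\theta_N=N^{-1}\sum_{t<N}\mu P^tf$, in which $P$ and $f$ are affine in $p$. By (1), the derivative is $\Delta_N+\Gamma_N$. The Lipschitz bound passes to the limit. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Throughout, $n$ exceeds a sufficiently large absolute constant.

**Step 1: Assumptions and mixing time.** Each policy combines a continuous nondecreasing flow with nondecreasing maps applied at Poisson times. Control uses the map collapsing $[0,B]$ to $0$ at rate $\varepsilon-\gamma$, and the constant map $0$ at rate $\gamma$. This gives Assumption 1. The flows spend no time at the discontinuities of these maps, so the processes are Feller. Treatment never moves down and control never moves up, which gives Assumption 2.

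Treatment reaches the top in mean time at most $m(1+s+n^2)+1\le8mn^2$. Control reaches $0$ in mean time at most $b+1/\varepsilon\le129mn^2$. Hence Assumption 3 holds, $\tau=1$, and the mixing time is at most $1032mn^2$.

**Step 2: Cycles.** Use fair coins. End a *cycle* at the end of each interval that contains a reset, when the state is $0$. Let $H_+(x)$ and $H_-(x)$ be the expected times spent in $(B,B+b]$ and in $[0,B]$ until the cycle ends, starting from $x$. The mean cycle length is $\Lambda=H_+(0)+H_-(0)\ge2/\varepsilon$.

An interval starting in $[0,B]$ contains a reset with probability at least $\varepsilon/4$. So at most $4/\varepsilon$ such intervals occur in a cycle on average. Any other interval that visits $[0,B]$ either ends the cycle or is followed by one of these. Thus $H_-\le9/\varepsilon$.

A control interval starting at or below the top of a gate ends at or below its bottom. Passing a gate from below therefore requires $s$ treated intervals in a row. By a union bound over the start of this run,
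$$\mathbb P(\text{a given gate is passed from below before the cycle ends})\le2^{-s}\cdot4/\varepsilon\le\zeta:=e^{-n^2}. \tag{12}$$

The long-run reward is $H_+(0)/\Lambda$. If $\gamma=\varepsilon$, then $H_+(0)\le5\zeta/\varepsilon$, so the reward is below $1/2$.

Now let $\gamma=0$. With probability at least $2^{-b/2-1}$, the first $b/2$ intervals are treated and the top is reached. The state then stays above $B$ until $b$ control intervals occur in a row, which takes mean time at least $2^b$. So $H_+(0)\ge2^{b/2-1}>9/\varepsilon$, and the reward exceeds $1/2$.

The long-run reward is continuous in $\gamma$, because $P$ and $f$ vary continuously in norm and the ergodicity of $P$ is uniform in $\gamma$. Fix $\gamma$ so that it equals $1/2$. Then $g=(H_+-H_-)/2$ satisfies
$$g(0)=0,\qquad g=f-\tfrac12+Pg.$$
It differs from the function in (2) by a constant. Hence it is nondecreasing and nonnegative, and $\Gamma=\pi(P_1-P_0)g$ has a nonnegative integrand.

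Fix $1\le j<m$ and put $w=w_j$ and $g_*=g(w)$. We show that the ramp below $w$ contributes at least $cL$ to $\Gamma$. Define the cells
$$I_i=[w-L+i,\,w-L+i+1),\qquad0\le i\le L,$$
so that $I_L$ is a well. Note that $f=0$ on $[0,w+1]$.

**Step 3: The value of the well.** Let $\alpha\le\zeta$ be the probability that some interval of a cycle starts in $I_L$. This must happen before any reward is earned. Hence
$$\Lambda/2=H_+(0)\le\alpha\big(2g(w+1)+9/\varepsilon\big),$$
so $\alpha g(w+1)\ge\Lambda/5$. Poisson's equation gives $g_*\ge(g(w+1)-1)/2$. Consequently,
$$g(w+1)\le3g_*,\qquad\alpha g_*\ge\Lambda/15,\qquad g_*\ge1/\varepsilon. \tag{13}$$

Stopping at the first visit to $I_L$ and using (12) shows that $g\le3\zeta g_*$ on $[0,w_{j-1}+1]$. From $I_0$, two control intervals lead into that set, and they have probability $1/4$. Stop after two intervals, or earlier upon entering $I_L$. Entry has probability at most $2\lambda$, so
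$$g(x)\le(3/4+3\zeta+6\lambda)g_*\le0.8g_*\qquad(x\in I_0). \tag{14}$$

**Step 4: Increments at the foot of the ramp.** Put $A=e^{-\lambda}/2$ and $A'=e^{-\varepsilon}/2$. For $x\in I_i$ with $1\le i\le L-2$, Poisson's equation reads
$$g(x)=-\tfrac12+Ag(x+1)+A'g(x-1)+(\tfrac12-A)\bar g. \tag{15}$$
Here $\bar g\ge g_*$ is the mean of $g$ at the end of an interval with an upward jump. It does not depend on $x$.

Let $d(x)=g(x+1)-g(x)\ge0$. Rearranging (15) and using (13),
$$d(x-1)\ge e^{-\lambda}d(x)+\tfrac\lambda2\big(g_*-g(x)\big)-2\varepsilon g_*.$$
Iterating gives, for $x\in I_0$ and $0\le i\le n$,
$$d(x)\ge e^{-\lambda n}\Big[d(x+i)+\tfrac\lambda2\sum_{t=1}^i\big(g_*-g(x+t)\big)\Big]-2n\varepsilon g_*.$$
If $g(x+n)\ge0.9g_*$, then (14) gives some $i<n$ with $d(x+i)\ge g_*/(10n)$. Otherwise the bracket is at least $g_*/(20n)$ for $i=n$. Writing $d_i=\inf_{I_i}d$, we obtain in both cases
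$$d_0\ge g_*/(40n). \tag{16}$$

**Step 5: The mass of the well.** Define $\beta>0$ and $\omega$ by $\cosh\beta=1/(2\sqrt{AA'})$ and $\omega=\sqrt{A'/A}$. Then $\beta=(1+o(1))/n$ and $1\le\omega^L\le e^{n/2}$.

Let $\phi_i$ be the probability of reaching $I_0$ from $I_i$ before visiting $I_L$ or being reset. It solves $\phi_i=A\phi_{i+1}+A'\phi_{i-1}$, with $\phi_0=1$ and $\phi_L=0$. Thus
$$\phi_i=\omega^i\,\frac{\sinh\beta(L-i)}{\sinh\beta L}.$$
In particular, $\delta:=\phi_{L-1}$ satisfies
$$\delta=e^{-(1+o(1))n^2},\qquad n\delta\le3\omega^Le^{-\beta L}. \tag{17}$$

Consider an excursion from $I_L$. If it begins upward, the first control interval returns it to $I_L$, except with probability at most $2^{-s}+\varepsilon$. If it begins downward, it stays on the ramp for at most $4n^2$ intervals on average. It then fails to return with probability at most $\delta+(4n^2+1)\varepsilon$. Both bounds are below $2\delta$.

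A cycle therefore visits $I_L$ at least $\alpha/(2\delta)$ times on average. With $\sigma_i=\pi(I_i)$, the renewal-reward theorem and (13) give
$$\sigma_L\,\delta\,g_*\ge\frac{\alpha g_*}{2\Lambda}\ge\frac1{30}. \tag{18}$$

**Step 6: Summing over the ramps.** Differencing (15), and using stationarity, gives respectively
$$d_i\ge Ad_{i+1}+A'd_{i-1}\quad(1\le i\le L-3),\qquad\sigma_i\ge A\sigma_{i-1}+A'\sigma_{i+1}\quad(1\le i\le L-1).$$
Both sequences are nonnegative and $A+A'<1$. The discrete maximum principle yields
$$d_i\ge d_0\,\omega^i\frac{\sinh\beta(L-2-i)}{\sinh\beta(L-2)},\qquad\sigma_i\ge\sigma_L\,\omega^{L-i}\frac{\sinh\beta i}{\sinh\beta L}.$$
For $L/3\le i\le2L/3$, estimates (16)–(18) now give
$$\sigma_id_i\ge\tfrac14\sigma_Ld_0\,\omega^Le^{-\beta L}\ge\tfrac1{12}\sigma_Ld_0\,n\delta\ge c.$$
On these cells, $(P_1-P_0)g(x)\ge g(x+1)-g(x-1)\ge d_i$. Summing over $i$ and $j$ gives $\Gamma\ge c'mn^3$.

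For large $k$, choose $n=\lfloor\frac12\sqrt{\log k}\rfloor$ and $m=\lfloor k/(1032n^2)\rfloor$. Then $m\ge\sqrt k\ge1/\varepsilon$, the mixing time is at most $k$, and $\Gamma\ge c''k\sqrt{\log k}$. For the remaining $k$, use the lagged walk (3) with $m=1$ and small $\eta$, which has $\Gamma\ge1/2$. $\square$

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Given the assignments, the law of the state stays between $\pi_0$ and $\pi_1$. Treated outcomes thus have conditional mean at most $\pi_1r_1$, and control outcomes at least $\pi_0r_0$. Hence $\mathbb E\hat\tau\le(1-2^{-N})\tau\le\tau$.

Let $J_i=\sum_{s\ne i}W_s$. Let $y_i^\kappa$ be the mean of $Y_i$ given $W_i=\kappa$ and the other assignments. Then $y_i^0\le y_i^1$, and $F_i=(y_i^0+y_i^1)/2$ is nondecreasing in the other assignments. Put $\psi(x)=\frac12\big(\frac1{N-x}-\frac1{x+1}\big)$. Then
$$\mathbb E\hat\tau=\frac12\sum_i\mathbb E\Big[\frac{y_i^1}{J_i+1}-\frac{y_i^0}{N-J_i}\Big]\ge-\sum_i\mathbb E[\psi(J_i)F_i], \tag{19}$$
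with equality if $y_i^0=y_i^1$ for all $i$. Symmetry gives $\mathbb E\psi(J_i)=0$, and (1) gives $\sum_i\operatorname{Cov}(J_i,F_i)=N\Gamma_N/4$.

We use the inequality of Harris (1960): nondecreasing functions of independent variables have nonnegative covariance.

**Upper bound.** Where $|x-(N-1)/2|\le N/4$, we have $\psi'(x)\le16/N^2$. Let $\tilde\psi$ agree with $\psi$ there and be continued by constants. Then $\mathbb E\tilde\psi(J_i)=0$, and $16x/N^2-\tilde\psi(x)$ is nondecreasing. Also $|\psi-\tilde\psi|\le1/2$. The inequalities of Harris and Hoeffding give
$$-\mathbb E\hat\tau\le4\Gamma_N/N+Ne^{-N/8}.$$
Now apply Theorem 1, together with the bound $\Gamma_N\le\sqrt N$ that Cauchy–Schwarz gives from the covariance formula.

**Lower bound.** Use the lagged walk with $m=\min\{k,\lfloor\sqrt N\rfloor\}$. Start it from the uniform law on $\{0,\dots,m\}$, which is stationary under fair coins. By (3), we may let $\eta\to0$ and take $Y_i=Z_{i-1}/m$. Then (19) is an equality. Since $\psi'\ge4/(N+1)^2$, Harris's inequality gives
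$$-\mathbb E\hat\tau\ge N\Gamma_N/(N+1)^2.$$

In each term of (1), the sum over states telescopes. The term equals
$$\frac{2\,[P^jf(m)-P^jf(0)]}{m+1}=\frac{2\,(m-2\,\mathbb E[Z_j\mid Z_0=0])}{m(m+1)}.$$
As $\mathbb E[Z_j^2\mid Z_0=0]\le j$, this is at least $1/(m+1)$ for $0\le j\le m^2/16$. Each such $j$ occurs $N-1-j\ge N/4$ times. Hence $\Gamma_N\ge m/128$, which proves the bound. $\square$

### C.2 Proof of Proposition 1

Take the walk (3) with $m=\lfloor\sqrt N\rfloor$, a uniform start, and $Y_i=Z_{i-1}/m$. Put $k=\lceil4\log_2N\rceil$. Add counters $u$ and $v$, initially $0$, for the lengths of the current treated and control runs, capped at $k$. After each update, set $Z=m$ if $u=k$, and set $Z=0$ if $v=k$.

Both update maps are nondecreasing in $(Z,u,-v)$, and treatment dominates control. The $k$-fold iterate of each map is constant, so the mixing time is at most $k$.

The outcomes agree with those of the original walk unless a run of length $k$ occurs. This has probability at most $2N2^{-k}\le2N^{-3}$. So $\Gamma_N$ and $\mathbb E\hat\tau$ change by $\mathcal O(N^{-2})$, and the lower bounds of Section C.1 persist. $\square$
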